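# Smooth Top-k Losses in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The smooth top-$k$ loss of Berrada, Zisserman and Kumar sums over all $k$-subsets of the labels. Their algorithm evaluates it in $O(kn)$ operations, where $n$ is the number of labels, and fast polynomial multiplication gives $O(n\log^2k)$. The dependence on $k$ cannot be removed from exact computation. We show that it disappears at every inverse-polynomial accuracy: the loss and each coordinate of its gradient can be computed to relative error $n^{-C}$ in $O_C(n)$ expected operations, for all $k$, all temperatures and all scores. For a general relative error $\varepsilon$, let $m=\min\{k,\,n+1-k,\,1+\log(1/\varepsilon)/\log n\}$. Our algorithm uses $O(n\log^2(1+m))$ operations, of which $O(n\log(1+m))$ are nonscalar multiplications, divisions or comparisons. We prove a matching lower bound on the second count once $m$ exceeds a constant, even if no gradient is requested. Linear time is therefore possible exactly when $m$ is bounded.

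## 1 Introduction

A top-$k$ classifier outputs $k$ labels and succeeds if one of them is correct. Berrada et al. (2018) train such classifiers with a smoothed margin loss, whose dense gradients suit deep networks. The smoothing has a computational price, because the loss involves every $k$-subset of the labels. Their main algorithmic result reduces this price to $O(kn)$ through the elementary symmetric polynomials.

This bound is quadratic when $k$ is proportional to $n$. Fast multiplication helps, but computing the $k$-th elementary symmetric polynomial exactly takes $\Omega(n\log k)$ operations for $3\le k\le n/2$ (Baur & Strassen, 1983). Training needs only finitely many digits, so it is natural to ask what a prescribed accuracy costs. Relative accuracy is the demanding notion here, since the gradient coordinates can have arbitrarily different magnitudes. Berrada et al. approximate some of these coordinates for stability, but do not control the resulting error.

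We give an algorithm with a relative error guarantee on the loss and on every gradient coordinate. Its cost is that of the fast exact algorithm with $k$ replaced by $1+\log(1/\varepsilon)/\log n$, whenever this is smaller. In particular, it is linear at inverse-polynomial accuracy. We then show that this parameter is the right one, by extending the lower bound of Baur and Strassen to approximate algorithms with branching and an explicit error.

## 2 Related Work

**Exact Algorithms.** The same polynomials normalize conditional Poisson sampling (Hájek, 1964) and $k$-subset layers in neural networks, where $O(kn)$ dynamic programming is standard (Ahmed et al., 2023). Product trees with the fast Fourier transform give $O(n\log^2n)$ (Peres et al., 2020; Ming et al., 2026). Berrada et al. (2018) observe that truncation gives $O(n\log^2k)$. Other work gains speed by choosing a different relaxation of top-$k$ (Sander et al., 2023; Antczak et al., 2026). We keep the loss unchanged.

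**Approximation.** Several ingredients of our algorithm are known. Peres et al. (2020) use exponential tilting to obtain small Poisson binomial probabilities accurately. They also document large errors in linear-time saddlepoint approximations. Diakonikolas et al. (2016) exploit the Fourier sparsity of these distributions and expand the logarithm of the transform in power sums. Truncated expansions are combined with fast multipoint evaluation by Reif (1999).

Closest to our algorithm is the work of Chen et al. (2026), who approximately count knapsack solutions in time $O(n+\varepsilon^{-1-\delta})$. They find a tilt in linear time and condition on a cardinality using polylogarithmically many frequencies. In our problem, evaluating all $n$ factors at such frequencies would cost a polylogarithmic amount per label. We remove this overhead by showing that all but $o(n)$ factors have expansions that gain a power of $n$ with each term.

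**Lower Bounds.** The degree bounds of Strassen (1973) and Baur & Strassen (1983) give no explicit accuracy at which the problem becomes hard. We use the component-counting method of Ben-Or (1983). Our contribution is a function with many well-separated minima, built from four evaluations of the loss.

## 3 The Smooth Top-k Loss

### 3.1 Background: Loss and Gradient

**Loss.** Let the labels be $0,\dots,n$, with $n\ge2$ and ground truth $0$. Fix $k\in\{1,\dots,n\}$, a temperature $\tau>0$ and scores $s_j$. Put $e_j=\exp(s_j/k\tau)$ and $\mathbf e=(e_1,\dots,e_n)$. Write $\sigma_j$ for the $j$-th elementary symmetric polynomial. The loss of Berrada et al. (2018) is

$$
L=\tau\log\Big(1+\frac{\exp(1/\tau)R}{e_0}\Big),\qquad R=R_k(\mathbf e)=\frac{\sigma_k(\mathbf e)}{\sigma_{k-1}(\mathbf e)}.
$$

**Gradient.** Let $d_i=\partial\log R/\partial\log e_i$ and $\gamma=\exp(1/\tau)R/(e_0+\exp(1/\tau)R)$. Then

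$$
\frac{\partial L}{\partial s_0}=-\frac\gamma k,\qquad \frac{\partial L}{\partial s_i}=\frac{\gamma d_i}k\quad(i\ge1).
$$

Both $L$ and $\gamma$ are increasing concave functions of $R$ that vanish at zero. Relative error $\varepsilon\le1$ in $R,d_1,\dots,d_n$ therefore gives relative error at most $3\varepsilon$ in the loss and in each partial derivative. The conversions take $O(n)$ arithmetic operations and exponentials, and one logarithm. Like Berrada et al., we take $\mathbf e$ as the input.

### 3.2 Complexity

**Model.** A deterministic algorithm is a finite computation tree with real constants, the operations $+,-,\times,\div$, and binary comparisons. Its *total cost* on an input counts all steps. Its *nonscalar cost* omits additions, subtractions and multiplications by constants.

A randomized algorithm is a distribution over such trees. Each tree must be correct, and must avoid division by zero, on every $\mathbf e\in(0,\infty)^n$. Thus only the cost is random.

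**Main Results.** Logarithms are natural, and implied constants are absolute. For $0<\varepsilon\le1/4$, let

$$
m=\min\Big\{k,\ n+1-k,\ 1+\frac{\log(1/\varepsilon)}{\log n}\Big\}.
$$

**Theorem 1.** *There is a randomized algorithm that always returns each of $R,d_1,\dots,d_n$ with relative error at most $\varepsilon$. On every input, its expected total cost is $O(n\log^2(1+m))$ and its expected nonscalar cost is $O(n\log(1+m))$.*

For $\varepsilon=n^{-C}$ we have $m\le C+1$, so the total cost is linear for every $k$. Randomness enters only one root-finding step. It is unnecessary if the leading bits of a number may be used as an array index (Appendix A.1).

**Theorem 2.** *There are constants $c,m_0>0$ such that, if $m\ge m_0$, every randomized algorithm that returns $R$ with relative error at most $\varepsilon$ has expected nonscalar cost at least $cn\log m$ on some input.*

Hence the nonscalar complexity is $\Theta(n\log m)$ for $m\ge m_0$. For $m<m_0$ the total complexity is $\Theta(n)$, since the gradient has $n$ entries to be produced.

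## 4 Efficient Algorithms

### 4.1 Challenge

The quantities $\sigma_k$ and $d_i$ have unbounded dynamic range, whereas truncated expansions give absolute errors. We first pass to quantities for which absolute accuracy suffices.

For $\lambda>0$, put $p_i=\lambda e_i/(1+\lambda e_i)$ and $q_i=1-p_i$. Let $Z=\sum_iX_i$, where the $X_i$ are independent Bernoulli variables with means $p_i$. Define

$$
\mu=\sum_ip_i,\qquad V=\sum_ip_iq_i,\qquad P(j)=\Pr(Z=j),\qquad P_i(j)=\Pr(Z-X_i=j).
$$

With $D_i=P_i(k-1)^2-P_i(k-2)P_i(k)$, we have

$$
R=\frac{P(k)}{\lambda P(k-1)},\qquad d_i=p_iq_i\,\frac{D_i}{P(k)P(k-1)}. \tag{1}
$$

Let $\kappa=k-1/2$, and call $\lambda$ *balanced* if $|\mu-\kappa|\le1/4$. A balanced value can be found at linear expected cost (Lemma 1 in Appendix A.1). At such a value, $P(k)$, $P(k-1)$ and every $D_i$ are at least $n^{-O(1)}$ (Lemma 2 in Appendix A.2). All the remaining dynamic range of $d_i$ lies in the explicit factor $p_iq_i$.

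### 4.2 Forward Computation

The generating functions of $P$ and $P_i$ are

$$
\varphi(z)=\prod_i(q_i+p_iz),\qquad \varphi_i(z)=\prod_{i'\ne i}(q_{i'}+p_{i'}z).
$$

Let $v$ be the least power of two with $v^2\ge V+1$, and set

$$
B=\lceil\log(1/\varepsilon)+12\log n\rceil,\qquad J=\lceil4B/\log n\rceil,\qquad M=8Bv.
$$

The *nodes* are $z_t=\exp(2\pi\mathrm it/M)$ for integers $-M/2<t\le M/2$ with $|t|\le8B^2$. We extract coefficients with the sum over the nodes

$$
\mathcal I_j[f]=\operatorname{Re}\frac1M\sum_tf(z_t)z_t^{-j}.
$$

Let $r_i=\min\{p_i,q_i\}$. Call label $i$ *light* if $7Br_i\le vn^{-1/4}$, and *heavy* otherwise. Let $I_0$ contain the light labels with $p_i\le1/2$, and $I_1$ the other light labels. With $\zeta_0=z-1$ and $\zeta_1=z^{-1}-1$, we have

$$
q_i+p_iz=z^a(1+r_i\zeta_a)\qquad(i\in I_a,\ a\in\{0,1\}). \tag{2}
$$

At every node, $|\zeta_a|\le2\pi B/v$. Hence $|r_i\zeta_a|\le n^{-1/4}$ for all light labels. Also $\sum_ir_i\le2V\le2v^2$ and $v\le2\sqrt n$, so

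$$
\#\{\text{heavy labels}\}\le14Bvn^{1/4}\le28Bn^{3/4}. \tag{3}
$$

This is the source of the saving. When the variance is small, most $r_i$ are small. When it is large, all nodes are close to $1$. In both cases $J$ terms of a power series suffice for the light labels, and the heavy labels are few enough to handle one by one.

> **Algorithm 1: Forward Pass**
>
> 1. Find a balanced $\lambda$. Compute $p_i,q_i,v$ and classify the labels.
> 2. Compute $S_{a,l}=\sum_{i\in I_a}r_i^l$ for $a\in\{0,1\}$ and $1\le l\le J$.
> 3. At each node, compute $\tilde E=\sum_a\sum_{l=1}^J(-1)^{l-1}S_{a,l}\zeta_a^l/l$.
> 4. At each node, compute $W=(1+\tilde E/4^B)^{4^B}$ by $2B$ squarings, and set $\tilde\varphi=z^{|I_1|}W\prod_{i\text{ heavy}}(q_i+p_iz)$.
> 5. Set $\tilde P(j)=\mathcal I_j[\tilde\varphi]$ for $j=k-1,k$, and substitute into (1).

### 4.3 Backward Computation

Removing a light label amounts to dividing by its factor (2), which we do with a geometric series. Up to the truncation error, $P_i(j)$ then becomes a polynomial in $r_i$ whose coefficients are shared by all $i\in I_a$.

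> **Algorithm 2: Backward Pass** (for $j=k-2,k-1,k$)
>
> 1. For each heavy $i$, obtain $\tilde\varphi_i$ at each node by omitting its factor from $\tilde\varphi$, using prefix and suffix products. Set $\tilde P_i(j)=\mathcal I_j[\tilde\varphi_i]$.
> 2. Form the six polynomials $\Pi_{a,j}(r)=\sum_{l=0}^{J-1}(-r)^l\,\mathcal I_j[z^{-a}\zeta_a^l\tilde\varphi]$.
> 3. For $i\in I_a$, set $\tilde P_i(j)=\Pi_{a,j}(r_i)$.
> 4. Substitute into (1) to obtain each $d_i$.

Appendix B proves Theorem 1. It also shows that the probabilities can be computed from the $p_i$ with words of $O(\log(n/\varepsilon))$ bits, regardless of the temperature.

The same computation gives $\sigma_k=P(k)\lambda^{-k}\prod_i(1+\lambda e_i)$ and the inclusion probabilities $p_iP_i(k-1)/P(k)$, with the same relative error and cost. Berrada et al. use these inclusion probabilities at prediction time.

## 5 Optimality

An approximate algorithm may compute a discontinuous function, so we cannot differentiate its output as in the exact lower bound. We use a topological property that survives small errors.

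Take $N=\Theta(n)$ variables, and consider the vectors in which each of $h$ fixed values occurs equally often. There are $\exp(\Omega(N\log h))$ such vectors. We construct a linear combination of four values of $R$ that has a strict local minimum at each of them. Two of the values would give only saddle points, because symmetric polynomials are affine in each variable. The other two use every variable twice, which corrects the sign of the Hessian.

Each minimum is surrounded by a barrier of height $n^{-O(h)}$. An algorithm with error below this height distinguishes all the minima, and counting connected components gives cost $\Omega(n\log h)$. The construction allows $h\ge m^{1/5}$. Appendix C gives the proof.

## 6 Conclusion

At inverse-polynomial accuracy, the smooth top-$k$ loss and its gradient have the same asymptotic cost as cross-entropy, for every $k$. At higher accuracy we have determined the nonscalar complexity up to constants, and the total complexity up to a factor $\log m$.

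The results are asymptotic. Our constants are large, and we make no claim about running times at $k=5$ and $n=1000$. We leave open whether linear cost is possible with neither randomness nor access to leading bits.

## A Tilted Distribution: Properties

In all the lemmas below, $n$ exceeds a sufficiently large absolute constant $n_0$.

### A.1 Finding the Tilt

**Lemma 1.** *A balanced $\lambda$ can be found at expected total cost $O(n)$.*

*Proof.* The function $\mu(\lambda)$ is increasing, with

$$
\mu'=V/\lambda,\qquad |\mu''|=2\lambda^{-2}\sum_ip_i^2q_i\le2V/\lambda^2.
$$

Let $\lambda_*$ solve $\mu=\kappa$, and put $V_*=V(\lambda_*)$. An integer-valued variable with half-integer mean has variance at least $1/4$, so $V_*\ge1/4$.

Find the $k$-th largest weight $\theta$ by linear-time selection (Blum et al., 1973). For $\lambda_-=1/(4n\theta)$ and $\lambda_+=4n/\theta$, we have $\mu(\lambda_-)\le k-3/4$ and $\mu(\lambda_+)\ge k-1/4$. Thus $\lambda_*\in[\lambda_-,\lambda_+]$.

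For the analysis, index the weights in decreasing order. Put $A=\sum_{i>k}p_i$ and $A'=\sum_{i\le k}q_i$, so that $\mu-\kappa=A-A'+1/2$. We claim that $A,A'\le4V_*$ at $\lambda_*$. If $p_i\le1/2$ for all $i>k$, then $A\le2V_*$ and $A'=A+1/2\le4V_*$. Otherwise $q_i\le1/2$ for all $i\le k$, and $A\le A'\le2V_*$.

On $[\lambda_*/2,2\lambda_*]$, each $p_i$ and $q_i$ is within a factor two of its value at $\lambda_*$. On this interval, therefore,

$$
A,A'\le8V_*,\qquad \mu'\ge\frac{V_*}{8\lambda_*},\qquad |\mu''|\le\frac{32V_*}{\lambda_*^2}. \tag{4}
$$

*Coarse estimate.* Let $g=\lceil n^{3/4}\rceil$. By selection, separate the ranks in $(k-g,k+g]$ from the two outer groups. Define $\hat\mu$ by keeping the middle terms of $\mu$ and estimating each nonempty outer sum. The estimate is the group size times the mean of $g$ independent uniform samples from the group. The same samples are used for all $\lambda$. Then $\hat\mu$ is increasing and unbiased, and costs $O(g)$ to evaluate.

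Each label of rank above $k+g$ has $p_i\le A/g$. The estimate for this group thus has variance at most $(n/g)\sum p_i^2\le nA^2/g^2$, where the sum is over the group. The other group is treated with $q_i$ and $A'$. By (4), $\operatorname{Var}\hat\mu=O(V_*^2n^{-1/2})$ on the interval.

Let $\delta=n^{-1/8}$. At the two points $(1\pm\delta)\lambda_*$ we have $|\mu-\kappa|\ge\delta V_*/8$. By Chebyshev's inequality, $\hat\mu-\kappa$ has the correct sign at both points with probability $1-O(n^{-1/4})$. Bisect $[\lambda_-,\lambda_+]$ using $\hat\mu$, down to width $\delta\lambda_-$. This costs $O(g\log n)=O(n)$. On the event above, it locates $\lambda_*$ with relative error at most $2\delta$.

*Refinement.* Take four Newton steps for $\mu=\kappa$, projecting each iterate onto $[\lambda_-,\lambda_+]$. By (4), a step turns relative error $x\le1/2$ into at most $128x^2$. The final relative error is $O(n^{-2})$. Since $\mu'\le n/(4\lambda)$, the result is balanced.

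Finally, test whether the result is balanced. If it is not, bisect using the exact $\mu$ until it is, which takes $O(\log n)$ steps. This happens with probability $O(n^{-1/4})$, so the expected cost is $O(n)$. ∎

**Removing Randomness.** Suppose that the exponent and leading bits of a number can serve as an array index. Clamp each $e_i/\theta$ to $[n^{-3},n^3]$ and round it to $\lceil(\log_2n)/4\rceil$ significant bits. Count the $O(n^{1/4}\log n)$ resulting values in one pass, and define $\hat\mu$ from these counts.

At $(1\pm\delta)\lambda_*$, clamping changes $\mu$ by $O(1/n)$ and rounding changes it by $O(n^{-1/4}V_*)$. Both changes are $o(\delta V_*)$. The two signs are therefore always correct, and the cost is $O(n)$ deterministically.

### A.2 Bounds on the Probabilities

**Lemma 2.** *The identities (1) hold. If $\lambda$ is balanced, then*

$$
P(k-1),\,P(k)\ge\frac1{4n^2},\qquad P_i(k-1)\ge\frac1{16n^4},\qquad D_i\ge\frac1{256n^9}.
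$$

*Proof.* The first identity follows from $P(j)=\lambda^j\sigma_j(\mathbf e)\prod_iq_i$. Fix $i$, drop it from $p_i,q_i$, and write $a,b,c$ for $P_i(k-2),P_i(k-1),P_i(k)$. Then $P(k)=pb+qc$ and $P(k-1)=pa+qb$. With $\lambda$ fixed, $\partial p/\partial\log e_i=pq$. Hence

$$
d_i=pq\Big(\frac{b-c}{pb+qc}-\frac{a-b}{pa+qb}\Big)=pq\,\frac{b^2-ac}{P(k)P(k-1)}.
$$

A sum of independent Bernoulli variables is unimodal, and every mode is within distance one of its mean (Darroch, 1964). For balanced $\lambda$, the modes therefore lie in $\{k-1,k\}$. It follows that

$$
\tfrac14\le\mu-(k-1)\le\sum_{j\ge k}(j-k+1)P(j)\le n^2P(k),
$$

$$
\tfrac14\le k-\mu\le\sum_{j<k}(k-j)P(j)\le n^2P(k-1).
$$

Newton's inequalities give $ac\le(1-1/k)b^2$, so $D_i\ge b^2/n$. They also give

$$
P(k)P(k-1)=p^2ab+pq(b^2+ac)+q^2bc\le b.
$$

The remaining two bounds follow. ∎

## B Algorithms: Accuracy and Cost

### B.1 Approximation Error

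In the next two lemmas we assume $|\mu-\kappa|\le1/2$ and $j\in\{k-2,k-1,k\}$.

**Lemma 3.** *Both $|\mathcal I_j[\varphi]-P(j)|$ and $|\mathcal I_j[\varphi_i]-P_i(j)|$ are at most $3\exp(-B)$.*

*Proof.* Let $Z'$ be $Z$ or $Z-X_i$, with generating function $f$ and variance $V'$. Then $|\mathbb EZ'-j|\le2$ and $V-1/4\le V'\le v^2$.

Summing over all $M$-th roots of unity, rather than only the nodes, would give $\Pr(Z'\equiv j\bmod M)$. This differs from $\Pr(Z'=j)$ by at most $\Pr(|Z'-\mathbb EZ'|\ge x)$, where $x=4Bv\le M-2$. Bernstein's inequality bounds this by

$$
2\exp\Big(-\frac{x^2}{2v^2+2x/3}\Big)\le2\exp(-B).
$$

If some root is not a node, then $8B^2<M/2$, so $v>2B\ge4$. Minimality of $v$ then gives $V'>v^2/4-5/4\ge v^2/8$. We have $|q+pz_t|^2=1-4pq\sin^2(\pi t/M)$. Thus, for $8B^2<|t|\le M/2$,

$$
|f(z_t)|\le\exp(-8V't^2/M^2)\le\exp\big(-t^2/(64B^2)\big)\le\exp(-B).
$$

The omitted roots contribute at most $\exp(-B)$. ∎

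**Lemma 4.** *The values $\tilde P(j)$ and $\tilde P_i(j)$ computed by Algorithms 1 and 2 have absolute error $O(n^2\exp(-B))$.*

*Proof.* Fix a node, and let $E=\sum_a\sum_{i\in I_a}\log(1+r_i\zeta_a)$. Recall that $|r_i\zeta_a|\le n^{-1/4}\le1/2$ and $n^{-J/4}\le\exp(-B)$. Hence

$$
|E|\le n,\qquad |E-\tilde E|\le2n\exp(-B).
$$

Since $|\log(1+y)-y|\le|y|^2$ for $|y|\le1/2$, we get

$$
W=\exp\big(\tilde E+O(n^24^{-B})\big)=\exp(E)\big(1+O(n^2\exp(-B))\big).
$$

Every factor $q_i+p_iz$ has modulus at most one. By (2), $|\tilde\varphi-\varphi|=O(n^2\exp(-B))$. The same bound holds for $|\tilde\varphi_i-\varphi_i|$ when $i$ is heavy.

For $i\in I_a$, we have $\varphi_i=z^{-a}\varphi/(1+r_i\zeta_a)$. Algorithm 2 applies $\mathcal I_j$ to $z^{-a}\tilde\varphi\sum_{l<J}(-r_i\zeta_a)^l$. The geometric sum has modulus at most $2$ and differs from $1/(1+r_i\zeta_a)$ by at most $2\exp(-B)$. The error at the node is again $O(n^2\exp(-B))$.

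Finally, $|\mathcal I_j[f]|$ is at most the maximum of $|f|$ over the nodes. Lemma 3 completes the proof. ∎

### B.2 Time Complexity

We use two standard facts (Bürgisser et al., 1997, Chapters 2, 3 and 7).

- **(F1)** Let $J\le n$. The coefficients of $\prod_{i\le n}(1+a_iz)$ up to degree $J$ can be computed with total cost $O(n\log^2(1+J))$ and nonscalar cost $O(n\log(1+J))$. The same holds for evaluating a polynomial of degree $J$ at $n$ points. Both follow by applying product and remainder trees to groups of $J$ points.
- **(F2)** Reverse-mode differentiation of a straight-line program computes its gradient and increases both costs by at most a constant factor (Baur & Strassen, 1983).

*Proof of Theorem 1.* Put $\bar k=\min\{k,n+1-k\}$ and $m'=1+\log(1/\varepsilon)/\log n$. We have

$$
R_k(\mathbf e)=1/R_{n+1-k}(1/\mathbf e). \tag{5}
$$

So (F1) and (F2) give an exact algorithm with the claimed costs, except that $\bar k$ replaces $m$. We use it if $n\le n_0$, if $\bar k\le m'$, or if $B>n^{1/12}$. The first two cases are immediate. In the third, $m'\ge n^{1/13}$ for large $n$, so $\log(1+\bar k)=O(\log(1+m))$.

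Otherwise we run Algorithms 1 and 2, and $J=O(m)$. By Lemma 4, the computed values of $P(k)$, $P(k-1)$ and $D_i$ have absolute error $O(n^2\exp(-B))$. By Lemma 2, their relative errors are $O(n^{11}\exp(-B))=O(\varepsilon/n)$. Equation (1) then gives relative error at most $\varepsilon$.

It remains to count operations. The tilt costs $O(n)$ in expectation, by Lemma 1. For the power sums, compute $U_a(z)=\prod_{i\in I_a}(1-r_iz)$ up to degree $J$ by (F1). Then use

$$
-zU_a'(z)/U_a(z)=\sum_{l\ge1}S_{a,l}z^l,
$$

at a further cost $O(J^2)=O(n)$. Step 3 of Algorithm 2 is six applications of (F1).

There are $O(B^2)$ nodes. By (3), all the work at one node costs $O(Bn^{3/4})$, including its contribution to the six polynomials. The sum over the nodes is $O(B^3n^{3/4})=O(n)$. The remaining steps cost $O(n)$. ∎

### B.3 Word Length

**Proposition 1.** *Suppose that $B\le n^{1/12}$ and that $\lambda$ is balanced. Compute the power sums term by term and evaluate polynomials by Horner's rule, at total cost $O(nJ)$. Then Lemma 4 remains valid when the $p_i$, the nodes and all intermediate results are rounded to fixed-point numbers with $O(B)$ bits.*

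*Proof.* Let $\eta$ be the rounding unit. Rounding the $p_i$ changes $\mu$ and every probability by at most $n\eta$. Lemmas 3 and 4 therefore apply to the rounded values. From these values, $v$ and the classification of the labels can be determined exactly with $O(B)$ bits.

We have $n\le\exp(B)$, $r_i\le1$, $|\zeta_a|\le2$ and $J=O(B)$. Thus the sums, power sums and Horner evaluations involve numbers of modulus $\exp(O(B))$, and amplify errors by at most $\exp(O(B))$. The heavy products and the powers of a node have $O(n)$ factors of modulus at most one, so they incur error $O(n\eta)$.

During the $2B$ squarings, the exact iterates have modulus at most $2$, by the estimates in Lemma 4 and because $\operatorname{Re}E\le0$. Each squaring therefore multiplies an error below one by at most $5$ and adds $O(\eta)$.

Only a bounded number of these stages are composed, so the final error is $\exp(O(B))\eta$. Take $\eta=\exp(-CB)$ with $C$ large. ∎

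## C Lower Bound

Let $2\le h\le n^{1/4}$ be an integer. Put $\ell=2h+2$ and $N=h\lfloor n/(5h)\rfloor$, so that $n/10\le N\le n/5$. Let $\mathcal X$ be the set of vectors in $\{2,4,\dots,2h\}^N$ in which each value occurs $N/h$ times. Then

$$
|\mathcal X|=\frac{N!}{((N/h)!)^h}\ge(h/3)^N. \tag{6}
$$

We work in the box $\mathcal B=[1,2h+1]^N$.

### C.1 A Function with Many Minima

For $\mathbf x\in\mathbb R^N$, let $Y_{\mathbf x}(z)=\prod_i(1+x_iz)$. This polynomial is the same for all points of $\mathcal X$, and we call it $Y_*$. For $\nu\in\{1,2\}$ and a polynomial $G$, write

$$
\langle G\rangle_{\nu,j}(\mathbf x)=[z^j]\,G(z)Y_{\mathbf x}(z)^\nu.
$$

Let $K(z)=\prod_{j=1}^{2h}(1+jz)$, and let $H_\nu$ be the power series $K/Y_*^\nu$ truncated after degree $\ell$.

Fix $\boldsymbol\xi\in\mathcal X$. For $\mathbf t\in\mathbb R^N$ and $b\in\{2,4,\dots,2h\}$, put

$$
\Sigma_b=\sum_{i:\,\xi_i=b}t_i,\qquad \Gamma_b=\sum_{i:\,\xi_i=b}t_i^2,\qquad Q_{\nu,b}=\frac{\nu^2\Sigma_b^2-\nu\Gamma_b}2,\qquad w_b=(b-1)!\,(2h-b)!.
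$$

**Lemma 5.** *Up to terms of degree at least three in $\mathbf t$,*

$$
\langle H_\nu\rangle_{\nu,\ell}(\boldsymbol\xi+\mathbf t)=\sum_bb\,w_bQ_{\nu,b},\qquad \langle H_\nu\rangle_{\nu,\ell-1}(\boldsymbol\xi+\mathbf t)=-\sum_bw_bQ_{\nu,b}.
$$

*Proof.* Let $y_b=z/(1+bz)$. Modulo $z^{\ell+1}$,

$$
H_\nu Y_{\boldsymbol\xi+\mathbf t}^\nu=K\prod_i(1+t_iy_{\xi_i})^\nu.
$$

The expressions $K$, $Ky_b$ and $Ky_by_{b'}$ with $b\ne b'$ are polynomials of degree $2h=\ell-2$. They contribute to neither coefficient. Up to degree two in $\mathbf t$, what remains is $\sum_bQ_{\nu,b}Ky_b^2$.

By partial fractions, $Ky_b^2$ is a polynomial of degree $2h$ plus $\beta_b/(1+bz)$, where

$$
\beta_b=b^{-2}\prod_{j\le2h,\ j\ne b}(1-j/b)=b^{-2h-1}w_b.
$$

The sign is positive because $2h-b$ is even. The coefficients of $z^{2h+2}$ and $z^{2h+1}$ in $Ky_b^2$ are therefore $bw_b$ and $-w_b$. ∎

**Lemma 6.** *There is an absolute constant $C$ with the following property. There exist $\mathbf a_0,\mathbf a_1,\mathbf a_2\in(0,\infty)^\ell$, numbers $0<c_1,c_2\le n^{Ch}$ and a radius $\rho\in[n^{-Ch},1/2]$ such that*

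$$
F(\mathbf x)=\frac{c_2}3\big(R_\ell(\mathbf a_2,\mathbf x,\mathbf x)-R_\ell(\mathbf a_0,\mathbf x,\mathbf x)\big)-c_1\big(R_\ell(\mathbf a_1,\mathbf x)-R_\ell(\mathbf a_0,\mathbf x)\big)
$$

*satisfies $F(\boldsymbol\xi)=0$ and $F(\boldsymbol\xi+\mathbf t)\ge\rho^2/24$ whenever $\boldsymbol\xi\in\mathcal X$ and $\|\mathbf t\|_2=\rho$. The four ratios are at most $n^{Ch}$ on $\mathcal B$.*

*Proof.* *Choice of weights.* The coefficient of $z^j$ in $1/Y_*^\nu$ has modulus at most $(4hN)^j$. Hence the coefficients of $H_\nu$ have modulus $n^{O(h)}$. Let

$$
G_0=\prod_{j=1}^\ell(z+j),\qquad G_\nu=G_0+\delta H_\nu.
$$

Here $\delta=n^{-C_1h}$, with $C_1$ so large that $\delta(\ell+1)^\ell\sum_j|[z^j]H_\nu|<2^{-\ell}$ for both $\nu$.

At the points $-1/2,-3/2,\dots,-\ell-1/2$, the polynomial $G_0$ alternates in sign and has modulus at least $2^{-\ell}$. So $G_\nu$ has the same signs there, and has $\ell$ negative roots. All its coefficients are at least $1/2$. For $j=0,1,2$, we can therefore write $G_j(z)=G_j(0)\prod_i(1+a_{j,i}z)$ with $\mathbf a_j$ positive.

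For $j\in\{0,\nu\}$, put

$$
f_{\nu,j}=\frac{\langle G_j\rangle_{\nu,\ell}}{\langle G_j\rangle_{\nu,\ell-1}}.
$$

This is $R_\ell$ evaluated on $\mathbf a_j$ and $\nu$ copies of $\mathbf x$. Direct subtraction gives

$$
f_{\nu,\nu}-f_{\nu,0}=\delta\,\frac{\langle H_\nu\rangle_{\nu,\ell}-f_{\nu,0}\,\langle H_\nu\rangle_{\nu,\ell-1}}{\langle G_\nu\rangle_{\nu,\ell-1}}. \tag{7}
$$

*Quadratic term.* Let $f_\nu^*=f_{\nu,0}(\boldsymbol\xi)$ and $c_\nu=\langle G_\nu\rangle_{\nu,\ell-1}(\boldsymbol\xi)/(\delta f_\nu^*)$. Neither depends on the choice of $\boldsymbol\xi\in\mathcal X$.

At least $N$ of the weights defining $f_\nu^*$ are at least $2$. Extending each $(\ell-1)$-subset by one element gives $\ell\sigma_\ell\ge2(N-\ell+1)\sigma_{\ell-1}$. Since $h\le n^{1/4}$ and $n$ is large, $f_\nu^*\ge8h$. Hence $\omega_{\nu,b}=1+b/f_\nu^*$ lies in $[1,5/4]$.

By (7) and Lemma 5, the function $c_\nu(f_{\nu,\nu}-f_{\nu,0})$ and its gradient vanish at $\boldsymbol\xi$. Its quadratic term is $\sum_bw_b\omega_{\nu,b}Q_{\nu,b}$. The quadratic term of $F$ is therefore

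$$
\sum_bw_b\Big[\Big(\frac{\omega_{1,b}}2-\frac{\omega_{2,b}}3\Big)\Gamma_b+\Big(\frac{2\omega_{2,b}}3-\frac{\omega_{1,b}}2\Big)\Sigma_b^2\Big]\ \ge\ \frac{\|\mathbf t\|_2^2}{12}.
$$

We used $w_b\ge1$, and that the two coefficients are at least $1/12$ and $1/24$.

*Remainder.* The numerator and denominator of $f_{\nu,j}$ are polynomials of degree at most $\ell$ in $N$ variables, with coefficients $n^{O(h)}$. On $\mathcal B$, they and their partial derivatives of order at most three are $n^{O(h)}$, and the denominator is at least $1/2$. Thus the four ratios, the constants $c_\nu$ and the third partial derivatives of $F$ are all $n^{O(h)}$ in modulus.

For $\|\mathbf t\|_2\le1/2$, the Taylor remainder is then at most $\Lambda\|\mathbf t\|_2^3$, for some $1\le\Lambda\le n^{O(h)}$. Take $\rho=1/(24\Lambda)$. ∎

### C.2 Counting Components

The next lemma is the argument of Ben-Or (1983). We use his form of the Milnor–Thom bound: a subset of $\mathbb R^D$ defined by equations and by $s$ strict or weak inequalities, all of degree at most two, has at most $2\cdot3^{D+s-1}$ connected components.

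**Lemma 7.** *Suppose that a computation tree on $\mathcal B$ accepts a set in which the points of $\mathcal X$ lie in distinct connected components. Then at most $27^N18^T$ of these points have nonscalar cost at most $T$.*

*Proof.* There are at most $2^T$ accepting paths of cost at most $T$. Fix one, and introduce a variable for each nonscalar product or quotient on it. Every computed value is affine in the inputs and the new variables.

A product is described by $y=ab$ and a quotient by $yb=a$. No division by zero occurs on a valid input. By induction along the path, these equations and the preceding tests therefore determine each new variable uniquely.

The inputs following the path are thus the projection of a set in dimension at most $N+T$, defined by quadratic equations and at most $2N+T$ linear inequalities. This set has at most $3^{3N+2T}$ components. Each projects to a connected set of accepted inputs, which contains at most one point of $\mathcal X$. ∎

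*Proof of Theorem 2.* By (5), we may assume $k\le(n+1)/2$. This costs $n+1$ divisions and at most doubles the error. With $C$ as in Lemma 6, let

$$
h=\Big\lfloor\min\Big\{\frac k4,\ \frac{\log(1/\varepsilon)}{(4C+1)\log n},\ n^{1/4}\Big\}\Big\rfloor.
$$

We have $m\le n$. Taking $m_0$ large therefore ensures that $n>n_0$ and $h\ge m^{1/5}\ge2$. Moreover, $\ell\le k$, $2N\le n-k$ and $\varepsilon\le n^{-(4C+1)h}$.

Let $\mathbf u$ be one of the four argument vectors in Lemma 6. Extend it to length $n$ with $k-\ell$ copies of a large constant $A$, followed by copies of $1/A$. Comparing leading terms in $A$ shows that $R_k$ of the extended vector tends to $R_\ell(\mathbf u)$ as $A\to\infty$, uniformly for $\mathbf x\in\mathcal B$. Fix $A$ so that the relative difference is at most $\varepsilon$ in all four cases.

Now fix any tree in the support of the algorithm. Four runs of it and a linear combination give an estimate $\hat F$ such that, on $\mathcal B$,

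$$
|\hat F-F|=O(\varepsilon n^{2Ch})<\rho^2/48.
$$

Accept $\mathbf x$ if $\hat F(\mathbf x)<\rho^2/48$. By Lemma 6, every $\boldsymbol\xi\in\mathcal X$ is accepted, and the whole sphere of radius $\rho$ around it is rejected. Distinct points of $\mathcal X$ are at distance at least $2$. They therefore lie in distinct components of the accepted set.

Let $T=\lfloor N\log(h/162)/\log18\rfloor$. For large $m_0$ we have $T=\Omega(n\log m)$. By (6),

$$
27^N18^T\le(h/6)^N\le|\mathcal X|/2.
$$

By Lemma 7, the combined procedure has average nonscalar cost at least $T/2$ over $\mathcal X$. This holds for every tree, and the four inputs attached to each $\boldsymbol\xi$ do not depend on the tree. Averaging over the trees, one of these inputs has expected cost at least $T/8-O(n)=\Omega(n\log m)$. ∎

**Other Outputs.** The proof uses accuracy only on a compact set of inputs, and it tolerates constant factors in $\varepsilon$. It therefore applies to the loss $L$: when $e_0$ is large, $L$ is proportional to $R$ on that set up to relative error $\varepsilon$. It also applies to $\sigma_k$ in $n+1$ variables. Indeed, $\sigma_k(\mathbf e,a)=\sigma_k(\mathbf e)+a\sigma_{k-1}(\mathbf e)$, so one call with small $a$ and one with large $a$ approximate $R$.
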